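\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\nl}{\mathrm{nl}}

\begin{document}

\title{Learning Reaction--Diffusion Laws from Gaussian Initial States and One Delayed Scalar Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Methods that learn a reaction--diffusion equation from data usually need closely spaced snapshots or a good starting point for a nonconvex fit. We show that both can be avoided when the initial states come from a known Gaussian field with polynomially decaying variances. Each sample consists of finitely many Laplacian coefficients of the initial state and \emph{one noisy number}, whose mean is an \emph{unknown} smooth functional of the solution at an \emph{unknown} later time. From $M$ samples, a fixed number of rounds of linear least squares, started from the zero reaction, recovers the diffusion coefficients and the reaction term $f(x,u)$ on compact interior sets, up to the unit of time. For any prescribed $\kappa>0$, with probability tending to one, the error is at most $M^{-1/2+\kappa}$ and the cost is polynomial in $M$. The exponent $1/2$ is optimal. We assume that $f$ is smooth and globally Lipschitz in $u$ with $f(x,0)=0$, and we impose explicit observability and nondegeneracy conditions. For a scalar equation these only ask that, at the points considered, the reaction be nonlinear and the outcome be sensitive to the initial state. They also hold for the Gray--Scott system, cut off at large amplitudes, with one total mass as the outcome. Recovery is impossible for scalar linear reactions and for band-limited initial states.
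\end{abstract}

\maketitle

\section{Introduction}

Reaction--diffusion models are widely used in biology and medicine, where the reaction term is seldom known and has to be learned. The available data are often rich in space and poor in time. An individual is imaged once and seen again months later, the follow-up may be a single score, and the process may run at a different speed in each individual. A basic question is whether such data determine the governing equation, and whether it can be found efficiently.

Regression methods for equation discovery \cite{rudy,messenger} form time derivatives or time integrals of the data, so the sampling must resolve the dynamics. The Laplacian eigenfunction-based neural operator (LE-NO) of Wang and Hao \cite{leno} adds a trajectory loss to such a residual loss. Its error bound contains a term proportional to the time between snapshots, and its training analysis covers the trajectory loss for one step only. The clinical example in \cite{leno}, however, has scans six months apart, an unknown diffusion coefficient and a patient-specific time scale. Later work gives polynomial size or sample bounds for neural approximations of the solution operator \cite{furuya,csw}, but does not address recovery of the reaction term.

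The theory of inverse problems gives uniqueness from sparser data. Semilinear terms have been determined from boundary measurements \cite{isakov,kian}, with logarithmic stability in \cite{kian}, and from a final state \cite{kr}. The initial-to-final-state map determines a Schr\"odinger potential \cite{caro}, and one input--output pair can identify an analytic model within a finite dictionary \cite{boulle}. On the statistical side, rates are known for stochastic equations observed on a space--time grid \cite{ht}, and posterior sampling in several nonlinear PDE models takes polynomial time from a warm start \cite{nw,cn}. In all of these works one knows what is measured and when.

In this paper, we drop that knowledge. We keep the Gaussian initial states used to generate the data in \cite{leno}, and replace the rest of each trajectory by one noisy outcome of unknown form and unknown delay. We consider smooth, globally Lipschitz reactions with a known rest state, under the observability and nondegeneracy conditions of Section~\ref{sec:problem}. For these we recover the law on compact interior sets, up to the unit of time, at the nearly parametric rate $M^{-1/2+\kappa}$. The method takes polynomial time and needs no warm start. It covers systems, space-dependent reactions and bounded Lipschitz domains in any dimension. To our knowledge, even uniqueness from such data is new.

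The mechanism is an initial layer. A fluctuation of width $\eps$ in the initial state diffuses away in time $\eps^2$. During that time the nonlinearity converts part of it into a slowly varying perturbation, and this is essentially all that a later measurement can see. The conversion rate depends on the law and not on the measurement. Each random initial state thus contains many short experiments.

Several ingredients are borrowed. The use of nonlinear interactions as a probe comes from \cite{klu}; see \cite{kian} for second linearization in parabolic problems. Our duality identity is of Alessandrini type \cite{aless}. Gaussian integration by parts is a classical way to estimate derivatives of an unknown link function \cite{li,jsa}, and the forward--backward splitting in \eqref{eq:inverse} is that of the Lyapunov--Perron method \cite{zelik}. The new step is an expansion whose error is proportional to the error of a trial law. It can therefore be iterated until only sampling noise remains.

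\section{Problem Statement}\label{sec:problem}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. We consider
\begin{equation}\label{eq:pde}
u_t-D\Delta u=f(x,u)\quad\text{in }\Omega\times(0,\infty),\qquad u(\cdot,0)=u_0,
\end{equation}
for $u$ with values in $\R^m$, with homogeneous Dirichlet or Neumann boundary conditions and $D=\mathrm{diag}(D_1,\dots,D_m)>0$. We assume that $f\in C^\infty(\R^d\times\R^m;\R^m)$, that $f(x,0)=0$, and that $f'=\partial_uf$ is bounded together with all its derivatives. The solution map on $L^\infty=L^\infty(\Omega;\R^m)$ is $S_t$. Since no times are recorded, $(D,f)$ can be identified only up to a common factor, and we choose the unit of time so that $D_1=1$.

Let $(\lambda_i,\phi_i)$ be the ordered, $L^2$-normalized eigenpairs of $-\Delta$, each $\phi_i$ being a scalar eigenfunction times a coordinate vector $e_j$. Write $\beta_i(u)=(u,\phi_i)$, and let $\Pi_P$ be the projection onto $V_P=\mathrm{span}\{\phi_i\}_{i\le P}$. The initial state is
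\begin{equation}\label{eq:gauss}
u_0=\sum_i\sigma_i\xi_i\phi_i,\qquad \sigma_i^2\asymp(1+\lambda_i)^{-s},\qquad s>d/2,
\end{equation}
with independent standard normal $\xi_i$ and known $\sigma_i$. The synthetic data of \cite{leno} have $s=2.5$. The outcome is a real random variable $y$ with $\E y^4<\infty$ and
\begin{equation}\label{eq:outcome}
\E[y\mid u_0]=J(u_0):=\Psi(S_\tau u_0).
\end{equation}
Here $\tau>0$ and $\Psi\in C^2(L^\infty)$ are unknown, and $\Psi',\Psi''$ are bounded. The data are $M$ independent copies of $(\beta_1(u_0),\dots,\beta_P(u_0),y)$.

The goal is to estimate $D$, and to estimate $f$ on $Q=K\times[-R,R]^m$, where $R>0$ and $K$ is a compact subset of a given open set $\mathcal O\subset\Omega$. By Lemma~\ref{lem:p}, $J'(u)z=(p_u,z)$ for a bounded continuous function $p_u$, the \emph{sensitivity}. With $\partial_j=\partial/\partial a_j$, define the $\R^m$-valued functions
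\begin{equation}\label{eq:Gamma}
\begin{gathered}
\Gamma_{jl}(x,a)=\frac{\partial_j\partial_lf(x,a)}{D_j+D_l},\\
(\mathcal L_B\Gamma)_{jl}=\sum_i\big[(Ba)_i\partial_i\Gamma_{jl}+B_{ij}\Gamma_{il}+B_{il}\Gamma_{ji}\big]-B\Gamma_{jl},
\end{gathered}
\end{equation}
for $B\in\R^{m\times m}$. The second is the Lie derivative of $\Gamma$ along $a\mapsto Ba$. Our conditions are the following.
\begin{itemize}
\item[(H1)] For each $x\in\mathcal O$, the vectors $p_u(x)$, $u\in L^\infty$, span $\R^m$.
\item[(H2)] For each $x\in\mathcal O$, if $\mathcal L_B\Gamma(x,\cdot)=0$ on $[-R,R]^m$, then $B=0$.
\item[(H3)] The graph on $\{1,\dots,m\}$ that joins $j$ to $l$ when $\partial_i\partial_j\partial_lf\not\equiv0$ on $Q$ for some $i$ is connected.
\end{itemize}
For $m=1$, (H3) is void and (H2) says that $f(x,\cdot)$ is not linear; see Section~\ref{sec:examples}.

\section{Proposed Methodology}

\subsection{Initial-Layer Framework}

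A simple case shows where the information lies. Take $f=\theta_1u-\theta_2u^2$ on $(0,\pi)$ with Neumann conditions, and let $J$ be the total mass at time $\tau$. Direct calculation gives, for large $k$,
\[
\frac{J''(0)(\cos kx,\cos kx)}{J'(0)1}
=-\theta_2\,\frac{1-e^{-(2k^2-\theta_1)\tau}}{2k^2-\theta_1}
=-\frac{\theta_2}{2k^2}-\frac{\theta_1\theta_2}{4k^4}+O(k^{-6}).
\]
The delay has disappeared from the expansion. The first term gives the nonlinear part of $f$, and the second then gives the linear part. We will do the same locally in $x$ and at rough random states, and remove the truncation bias by comparison with a trial law.

A \emph{trial law with bound} $\Lambda$ is a pair $(\wt D,g)$, where $\wt D$ is diagonal with entries in $[\Lambda^{-1},\Lambda]$, and $g$ is smooth with $g(x,0)=0$ and $\|g'\|_{C^3(\R^{d+m})}\le\Lambda$. It defines $\wt\Gamma$ as in \eqref{eq:Gamma}. We write $g^{\nl}(x,a)=g(x,a)-g'(x,0)a$, and likewise for $f$.

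Let $K_r$ and $Q_r$ be the closed $r$-neighborhoods of $K$ and $Q$ in the maximum norm. Fix $r_0>0$ with $K_{r_0}\subset\mathcal O$, and $\zeta\in C_c^\infty(\Omega)$ equal to one near $K_{r_0}$. Set
\[
\gamma=\tfrac12\min\{1,s-d/2\},\qquad \|u\|_*=1+\|u\|_\infty+\|\zeta u\|_{C^\gamma(\R^d)}.
\]

\subsection{Probe Construction}

We construct perturbations of $u$ that, under the trial law, leave almost no trace at later times. Fix a real Schwartz function $\eta\ne0$ with Fourier transform supported in $1\le|\xi|\le2$, and put $c_k=(2\pi)^{-d}\int|\wh\eta|^2|\xi|^{-2k}d\xi$ for $k=1,2$. For $x_0\in K_{r_0}$ and $\eps>0$, use the variables
\[
X=(x-x_0)/\eps,\qquad T=t/\eps^2 .
\]
Let $\wt U$ solve the trial equation on $\R^d$ with initial state $\zeta u$. Set $\wt V=g'(x,\wt U)$ for $T\le1/\eps$, and $\wt V=0$ afterwards.

Take a smooth $\chi$ equal to one on $(-\infty,1/4]$ and to zero on $[1/2,\infty)$. For $\alpha>0$ let $\chi_\alpha=\chi(-\wt D\Delta/\alpha)$, with $\Delta$ acting in $X\in\R^d$. The operator
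\begin{equation}\label{eq:inverse}
\begin{aligned}
\mathcal K_\alpha F(T)={}&\int_0^Te^{(T-T')\wt D\Delta}(1-\chi_\alpha)F(T')\,dT'\\
&-\int_T^\infty e^{(T-T')\wt D\Delta}\chi_\alpha F(T')\,dT'
\end{aligned}
\end{equation}
is a right inverse of $\partial_T-\wt D\Delta$ that produces decaying solutions. Given $N\ge1$ and an index $j$, put $\alpha_i=5^{-i}\min_k\wt D_k/2$ and
\begin{equation}\label{eq:v}
v_0=e^{T\wt D\Delta}\eta e_j,\qquad v_{i+1}=\mathcal K_{\alpha_i}(\wt Vv_i),\qquad v=\sum_{i=0}^N\eps^{2i}v_i .
\end{equation}
The two probes are
\[
W_j(u)(x)=\zeta(x)\,v(0,X),\qquad h_l(x)=\zeta(x)\,\eta(X)e_l .
\]

\subsection{Learning Problem}

{\bf Data projection.} Derivatives of $J$ are not observed, but their averages can be estimated. For a field $Z(u)$ with values in $C_c^\infty(\Omega;\R^m)$, define
\begin{equation}\label{eq:div}
\partial^*Z=\sum_i\big[\sigma_i^{-2}\beta_i(u)(Z,\phi_i)-(\partial_{\phi_i}Z,\phi_i)\big],
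\end{equation}
where $\partial_h$ is the derivative with respect to $u$ in the direction $h$.

Let $\psi_1,\psi_2,\dots$ list the sines and cosines of all finite rational combinations of the $\beta_i(u)$, scaled so that $\psi_\nu$ and its first three derivatives are bounded by $2^{-\nu}$. Let $\vartheta_\eps$ denote a standard even mollifier of width $\eps$, on $\R^m$ or on $\R^d$. At a point $(x_0,a_0)$, put $\varphi_\nu(u)=\psi_\nu(u)\vartheta_\eps(u(x_0)-a_0)$ and define the weights
\begin{equation}\label{eq:weights}
\omega^\nu_i=\partial^*\big(\varphi_\nu\,\vartheta_\eps(\cdot-x_0)e_i\big),\qquad
\omega^\nu_{jl}=\eps^{-d-2}\,\partial^*\big(W_j\,\partial^*(\varphi_\nu h_l)\big).
\end{equation}

{\bf Training loss.} For $\nu\le\lceil\log M\rceil$, let $\wh{\mathcal A}_{\nu i}$ and $(\wh{\mathcal R}_{jl})_\nu$ be the averages of $y\,\omega^\nu_i(\Pi_Pu_0)$ and $y\,\omega^\nu_{jl}(\Pi_Pu_0)$ over a batch of samples. The local estimate is
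\begin{equation}\label{eq:ls}
\wh G_{jl}(x_0,a_0)=\operatorname*{arg\,min}_{z\in\R^m}|\wh{\mathcal A}z-\wh{\mathcal R}_{jl}|^2 .
\end{equation}

{\bf Parameters.} Given $\kappa\in(0,1/2)$, let $q=4\lceil s+d\rceil+d+m+5$ and $P=\lceil M^{d/\gamma}\rceil$. Define $\eps_1\le\eps_2\le b$, all fixed negative powers of $M$, by
\begin{equation}\label{eq:par}
\eps_2^\gamma=b^5,\qquad \eps_1^\gamma=b^9\eps_2^2,\qquad \eps_1^{-(q+d+m+1)}=M^{\kappa/2}.
\end{equation}
Let $N$ be the least integer with $b^N\le M^{-1/2}$; it does not depend on $M$. Put $\rho=r_0/(8N)$.

We use a uniform grid of spacing $b$. The operator $\mathcal I_b$ blends local tensor-product Lagrange interpolants of degree $N+4$ with a smooth partition of unity at scale $b$. If the grid values $z$ differ from a fixed smooth function $F$ by at most $\theta$, Taylor's formula gives
\begin{equation}\label{eq:interp}
\|\mathcal I_bz-F\|_{C^4}\le C(b^{-4}\theta+b^N)
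\end{equation}
at distance at least $Cb$ from the edge of the grid. In Algorithm~\ref{alg}, to \emph{cut off} means to multiply $g$ by a fixed smooth function supported in $Q_{r-3\rho}$ and equal to one near $Q_{r-4\rho}$, and then to decrease $r$ by $4\rho$.

\begin{algorithm}[!htbp]
\caption{Learning the Law from Delayed Outcomes}\label{alg}
\begin{algorithmic}[1]
\Require $M$ samples, split into $2N$ batches of size $\lfloor M/(2N)\rfloor$.
\State Set $\wt D=I$, $g=0$, $r=r_0$.
\For{$N$ rounds}
\State\label{st:a} With a fresh batch and $\eps=\eps_1$, compute $\wh G$ at the grid points of $Q_{r-2\rho}$. Set $\wh\Gamma=\mathcal I_b(\wt\Gamma+\wh G/c_1)$.
\State\label{st:b} Replace $\wt D$ by the least-squares solution, with $\wt D_1=1$ and over the grid points of $Q_{r-3\rho}$, of
\[
(\wt D_j+\wt D_l)\partial_i\wh\Gamma_{jl}=(\wt D_i+\wt D_l)\partial_j\wh\Gamma_{il}\qquad\text{for all }i,j,l .
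\]
\State\label{st:c} Replace $g^{\nl}$ by $\int_0^1(1-t)\sum_{j,l}(\wt D_j+\wt D_l)\wh\Gamma_{jl}(x,ta)a_ja_l\,dt$. Cut off.
\State\label{st:d} With a fresh batch, the updated trial law and $\eps=\eps_2$, compute $\wh G$ at the grid points of $Q_{r-2\rho}$. For each $x_0$, let $\wh B(x_0)$ be the least-squares solution, over $a_0,j,l$, of
\[
c_2\eps_2^2\,(\mathcal L_{\wh B}\wh\Gamma)_{jl}(x_0,a_0)=(\wt D_j+\wt D_l)\wh G_{jl}(x_0,a_0).
\]
\State\label{st:e} Replace $g'(\cdot,0)$ by $\mathcal I_b(g'(\cdot,0)+\wh B)$, keeping $g^{\nl}$. Cut off.
\EndFor
\Ensure $(\wh D,\wh f)=(\wt D,g)$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

All results are in the setting of \eqref{eq:pde}--\eqref{eq:outcome}, and the proofs are in the appendices. The first theorem describes what the probes measure. It does not use (H1)--(H3).

\begin{theorem}[\bf initial-layer expansion]\label{thm:layer}
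Fix $N\ge1$, $\Lambda\ge1$ and $0<\rho\le r\le r_0$, and let $0<\eps\le\min\{1,\tau/4\}$. Let $(\wt D,g)$ be a trial law with bound $\Lambda$, and put $B=f'(\cdot,0)-g'(\cdot,0)$. Suppose that $\delta_1,\delta_2\in[\eps^N,\Lambda]$ satisfy
\[
|D-\wt D|+\|f^{\nl}-g^{\nl}\|_{C^3(Q_r)}\le\delta_1,\qquad \|B\|_{C^1(K_r)}\le\delta_2 .
\]
Put $\delta=\delta_1+\eps^2\delta_2$ and
\begin{equation}\label{eq:G}
G_{jl}(x,a)=c_1(\Gamma-\wt\Gamma)_{jl}(x,a)+\frac{c_2\eps^2}{D_j+D_l}(\mathcal L_{B(x)}\Gamma)_{jl}(x,a).
\end{equation}
If $\|u\|_*<\infty$ and $(x_0,u(x_0))\in Q_{r-\rho}$, then
\[
\Big|\eps^{-d-2}\partial_{h_l}\big[J'(u)W_j(u)\big]-p_u(x_0)\cdot G_{jl}(x_0,u(x_0))\Big|\le C\|u\|_*^C\,\eps^\gamma\delta ,
\]
where $C$ is independent of $\eps,u,x_0,\delta_1,\delta_2$ and the trial law.
\end{theorem}

\begin{remark}
The unknowns $\Psi$ and $\tau$ enter the main term only through $p_u(x_0)$, whose averages are estimated by $\wh{\mathcal A}$. The trial law need not be close to the truth.
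\end{remark}

\begin{theorem}[\bf recovery error and cost]\label{thm:main}
Assume (H1)--(H3) and let $\kappa\in(0,1/2)$. For all sufficiently large $M$, with probability at least $1-M^{-c}$, Algorithm~\ref{alg} returns a law with
\[
|\wh D-D|+\|\wh f-f\|_{C^4(Q)}\le M^{-1/2+\kappa}
\]
and can be carried out in at most $M^{C'}$ operations. The positive exponents $c,C'$ depend only on $d,m,s,\kappa$.
\end{theorem}

An operation is an arithmetic operation or a point evaluation of an eigenfunction, of an elementary function or of one of the fixed auxiliary functions. The threshold for $M$ depends on the problem, including $f$, $\Psi$ and $\tau$. If the ratios $D_j/D_1$ are known, one keeps $\wt D=D$ throughout and (H3) is not needed.

The estimate supplies the nonlinear term of an LE-NO model.

\begin{corollary}[\bf solution approximation error]\label{cor}
Assume also that $f$ is independent of $x$, and fix $x_0\in K$ and $t_*>0$. Let $u$ be any solution of \eqref{eq:pde} with values in $[-R,R]^m$ for $t\le t_*$. For $L\ge1$, let $\wh u(t)\in V_L$ solve $\wh u_t-\wh D\Delta\wh u=\Pi_L\wh f(x_0,\wh u)$ with $\wh u(0)=\Pi_Lu(0)$. On the event of Theorem~\ref{thm:main},
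\[
\sup_{t\le t_*}\|u(t)-\wh u(t)\|_{L^2}\le C\big(M^{-1/2+\kappa}+\|u(0)-\Pi_Lu(0)\|_{L^2}+L^{-2/d}\big),
\]
with $C$ independent of $M$, $L$ and $u$.
\end{corollary}

\begin{theorem}[\bf limits of recovery]\label{thm:limits}
\leavevmode
\begin{itemize}
\item[(a)] Assume (H1)--(H3), let $y-J(u_0)$ be standard normal and independent of $u_0$, and consider the reactions $f_\theta=f+\theta u$. Theorem~\ref{thm:main} holds uniformly for small $|\theta|$. There is $c>0$ such that every estimator, even one that knows $D,\Psi,\tau$, has $\sup_Q|\wh f-f_\theta|\ge cM^{-1/2}$ with probability at least $c$, for $\theta=0$ or for $\theta=M^{-1/2}$.
\item[(b)] For $m=1$, all reactions $f=\theta u$, $\theta\in\R$, produce the same family of data distributions as $\Psi$ varies.
\item[(c)] If, instead of \eqref{eq:gauss}, only finitely many $\sigma_i$ are nonzero, then all laws $(D,f)$ produce the same family of data distributions as $\Psi$ and $\tau$ vary.
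\end{itemize}
\end{theorem}

\section{Examples}\label{sec:examples}

We check (H1)--(H3) for the models studied in \cite{leno}. Polynomial reactions are smoothly cut off outside a neighborhood of $[-R,R]^m$, so that they belong to our class. The algorithm does not need to know the cutoff.

\subsection{Example 1: Scalar Equations}

For $m=1$ we have $\mathcal L_B\Gamma=B\,\partial_a(a\Gamma)$. If this vanishes on $[-R,R]$ with $B\ne0$, then $a\Gamma$ is constant, hence zero. So (H2) holds exactly when $f(x,\cdot)$ is not linear on $[-R,R]$ for any $x\in\mathcal O$. This includes the KPP--Fisher reaction $u(1-u)$, the Allen--Cahn reaction $u-u^3$, and the Schr\"odinger-type reaction $(\lambda-V(x))u-\alpha u^3$ with smooth $V$ and $\alpha\ne0$.

If $J$ is not constant, some $p_u$ is nonzero, so (H1) holds on a nonempty open set. If $\Psi(u)=(u,\psi)$ for an unknown bounded $\psi\ge0$, $\psi\ne0$, the maximum principle gives $p_u\ge e^{-C\tau}e^{\tau\Delta}\psi>0$, and (H1) holds on all of $\Omega$. Thus the total mass, or the first Laplacian coefficient, is a sufficient outcome.

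\subsection{Example 2: Gray--Scott Equations}

Center the concentrations $(A,S)$ at their rest state by setting $u=(A,1-S)$, and use Neumann conditions. Up to the positive factor fixing the unit of time,
\[
f(a)=(1-a_2)a_1^2\,\mathbf 1-(k_1a_1,k_2a_2)^T,\qquad\mathbf 1=(1,1)^T .
\]
Then $\Gamma_{11}=(1-a_2)\mathbf 1$, $\Gamma_{12}=-2a_1\mathbf 1/(1+D_2)$ and $\Gamma_{22}=0$. Condition (H3) holds because $\partial_1^2\partial_2f\ne0$.

Suppose $\mathcal L_B\Gamma=0$. At $a=0$, the $(1,2)$ component gives $B_{12}=0$ and the $(1,1)$ component gives $B\mathbf 1=2B_{11}\mathbf 1$. Hence $B_{11}=0$ and $B\mathbf 1=0$. For general $a$ the $(1,2)$ component now reads $B_{22}\Gamma_{12}=0$. So $B=0$, which is (H2).

Take $\Psi(u)=\int_\Omega u_2$. At $u=0$ the sensitivity is $(0,e^{-k_2\tau})$. The derivative of its first component in the constant direction $e_1$ is $2\int_0^\tau e^{-k_2(\tau-t)-2k_1t}dt>0$, which proves (H1) on $\Omega$. One noisy reading of total substrate per run therefore identifies both reaction terms and the ratio of the diffusivities.

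\subsection{Example 3: Individual Time Scales}

In the disease model of \cite{leno}, a patient obeys $\alpha u_t-D\Delta u=f$ with an individual factor $\alpha$. Suppose that $\alpha$ is unobserved, independent of $u_0$, and confined to a compact subinterval of $(0,\infty)$. A follow-up at a fixed date then occurs at a bounded random model time $\tau'\ge\tau>0$. A score $y=(S_{\tau'}u_0,\psi)+\text{noise}$, with independent centered noise of finite fourth moment, satisfies \eqref{eq:outcome} with $\Psi(u)=\E(S_{\tau'-\tau}u,\psi)$. For $m=1$ and $\psi$ as in Example~1, the same positivity gives (H1). Theorem~\ref{thm:main} then applies to every nonlinear reaction in our class, without estimating any individual's time scale.

\section{Discussion and Conclusion}

Under Gaussian sampling and (H1)--(H3), spatial resolution of the initial state can replace temporal resolution of the trajectory. Ignorance of the delay and of the measurement costs an arbitrarily small amount in the exponent of the error. The information is carried by the high Laplacian modes: by Theorem~\ref{thm:limits}(c), initial states confined to a fixed eigenspace say nothing about the law.

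The result has limitations. The initial distribution must be Gaussian and known, and its coefficients are observed without noise. The reaction is pointwise and infinitely smooth, the diffusivities are constant, and recovery is in the interior. For systems we do not claim that our conditions are necessary; (H3) excludes purely quadratic reactions unless the diffusivity ratios are known. The sample threshold and the degree of the polynomial cost are large, and we report no numerical experiments. Unknown initial distributions and practical versions of the probes remain open.

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\renewcommand{\thelemma}{\Alph{section}.\arabic{theorem}}

\section{Initial-Layer Analysis}

We use two standard facts.
\begin{itemize}
\item[(F1)] The heat semigroup on $\Omega$ is a contraction on every $L^k$, and its kernel is at most $Ct^{-d/2}$ for $t\le1$ \cite{davies}.
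\item[(F2)] If $z$ and $z_t-D\Delta z$ are bounded by one on $\Omega\times(0,t_1]$, then on compact subsets of that set $|\nabla z|\le C$, and $z$ is $\frac12$-H\"older in $t$ with constant $C$ \cite{lsu}.
\end{itemize}

Let $\Sigma(t,t')$ be the propagator of $z_t=D\Delta z+Vz$, where $V=f'(x,S_tu)$.

\begin{lemma}[sensitivity]\label{lem:p}
For $0\le t\le\tau/2$ there is $p(t)\in L^\infty$, a $C^1$ function of $u$, with $(p(t),z)=\Psi'(S_\tau u)\Sigma(\tau,t)z$. In particular $p(0)=p_u$. Uniformly in $u$,
\begin{gather}
\|p(t)\|_\infty\le C,\quad \|\partial_hp(t)\|_\infty\le C\|\partial_hS_\tau u\|_\infty+C\int_0^\tau\|\partial_hS_{t'}u\|_\infty\,dt',\label{eq:pbound}\\
\|p_u-p_{u+h}\|_\infty\le C\|h\|_{L^d}.\label{eq:pweak}
\end{gather}
On compact subsets of $\Omega\times[0,\tau/2)$, $p$ is Lipschitz in $x$ and $\frac12$-H\"older in $t$, uniformly in $u$. If $z$ has compact support in $\Omega$ and $z,z_t,\nabla^2z\in L^2$, then
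\begin{equation}\label{eq:dual}
(p(0),z(0))=(p(t),z(t))-\int_0^t(p,\,z_t-D\Delta z-Vz)\,dt' .
\end{equation}
\end{lemma}

\begin{proof}
By (F1), Duhamel's formula and Gronwall's inequality, $\Sigma(t,t')$ is bounded on every $L^k$. It maps $L^k$ to $L^{k'}$ with norm at most $C(t-t')^{-1/2}$ when $1/k-1/k'=1/d$. Composing $d$ such bounds shows that it maps $L^1$ boundedly to $L^\infty$ when $t-t'\ge\tau/4$. This defines $p(t)$ and bounds it. Differentiation gives
\[
\begin{aligned}
(\partial_hp(t),z)={}&\Psi''\big(\partial_hS_\tau u,\Sigma(\tau,t)z\big)\\
&+\Psi'\int_t^\tau\Sigma(\tau,t')f''\big(\partial_hS_{t'}u,\Sigma(t',t)z\big)\,dt'.
\end{aligned}
\]
At least one propagator in the integrand runs for time $\tau/4$ or more. Estimating in terms of $\|z\|_{L^1}$ gives \eqref{eq:pbound}. Since $\|\partial_hS_tu\|_\infty\le Ct^{-1/2}\|h\|_{L^d}$, \eqref{eq:pweak} follows. Identity \eqref{eq:dual} is Duhamel's formula for $z$, combined with $\Sigma(t,t')^*p(t)=p(t')$. It implies $-p_t=D\Delta p+V^Tp$ in distributions, and (F2) with time reversed gives the regularity.
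\end{proof}

Let $\mathcal E_\alpha$ be the space of functions on $[0,\infty)\times\R^d$ for which $\sup e^{\alpha T}(1+|X|)^k|F|$ is finite for every $k$.

\begin{lemma}[probe bounds]\label{lem:probe}
For $i\le N$, the functions $v_i$ and $\nabla v_i$, and their first two derivatives with respect to $u\in L^\infty$, are bounded in $\mathcal E_{\alpha_N}$. For each $k$, the field $W_j$ and its first two derivatives with respect to $u$ are $O(\eps^{-k})$ in $C^k$. The bounds are uniform in $u$, $x_0$, $\eps\le1$ and trial laws with bound $\Lambda$. Moreover,
\begin{equation}\label{eq:veq}
v_T-\wt D\Delta v=\eps^2\wt Vv-\eps^{2N+2}\wt Vv_N .
\end{equation}
\end{lemma}

\begin{proof}
Consider the $k$th component. The symbol of $e^{T\wt D\Delta}(1-\chi_\alpha)$ is supported where $\wt D_k|\xi|^2\ge\alpha/4$, so for $T\ge1$ its kernel has Schwartz seminorms $O(e^{-\alpha T/5})$. For $T\le1$ the kernel is a heat kernel minus a uniformly Schwartz function, and its gradient has weighted $L^1$ norms $O(T^{-1/2})$. The symbol of $e^{-T\wt D\Delta}\chi_\alpha$ is supported where $\wt D_k|\xi|^2\le\alpha/2$, so its kernel has seminorms $O(e^{3\alpha T/5})$.

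Hence $\mathcal K_\alpha$ and $\nabla\mathcal K_\alpha$ map $\mathcal E_\alpha$ continuously into $\mathcal E_{\alpha/5}$. At $T=0$ only the second integral in \eqref{eq:inverse} remains, so all $X$-derivatives of $\mathcal K_\alpha F(0)$ are bounded. The map $u\mapsto\wt V\in L^\infty$ is bounded together with two derivatives, and $v_i$ is multilinear in $\wt V$. This proves the bounds. Summing $(\partial_T-\wt D\Delta)v_{i+1}=\wt Vv_i$ gives \eqref{eq:veq}.
\end{proof}

\begin{proof}[proof of Theorem~\ref{thm:layer}]
Put $a=u(x_0)$, $p_0=p_u(x_0)$ and $B_0=B(x_0)$. A dot denotes $\partial_{h_l}$. Derivatives and heat semigroups act in $X\in\R^d$, and $\iint$ is taken over $0<T<1/\eps$, $X\in\R^d$. On this set, write
\[
F\prec\theta\quad\text{if}\quad|F|\le C\theta(\|u\|_*+T+|X|)^C,\qquad
F_1\simeq F_2\quad\text{if}\quad F_1-F_2\prec\eps^\gamma\delta .
\]
The relation $\prec$ is preserved by heat convolutions and by integration from $0$ to $T$. If $F\prec\theta$, its integral against a function bounded in $\mathcal E_\alpha$ is at most $C\theta\|u\|_*^C$, and we use the same notation for such numbers.

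Call $F$ negligible if $F\prec\eps^k$ for every $k$. Since $\delta_1,\delta_2\ge\eps^N$, negligible terms are absorbed by every error below. A function $F\prec1$ that vanishes for $x$ in a fixed neighborhood of $x_0$ is negligible, because $\eps|X|\ge c$ on its support.

{\bf Step 1: the sensitivity.} Let $w=e^{TD\Delta}\eta e_l$ and $\wt w=e^{T\wt D\Delta}\eta e_l$. In the original variables, $\zeta w$ solves the linearized equation on $\Omega$ up to a source bounded by $Ce^{-ct/\eps^2}$. Hence $\|\partial_{h_l}S_tu-\zeta w\|_\infty\le C\eps^2$ for $t\le\tau$, and \eqref{eq:pbound} gives $\|\dot p\|_\infty\le C\eps^2$. Also, $\dot p$ solves a backward heat equation with bounded source, so (F2) applies to it. For $\pi=\zeta p$, extended by zero, we obtain
\begin{equation}\label{eq:pi}
\pi-p_0\prec\eps,\qquad|\dot\pi|\le C\eps^2,\qquad|\nabla\pi|+|\nabla\dot\pi|\le C\eps .
\end{equation}

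{\bf Step 2: the two trajectories.} Let $U=\zeta S_tu$. The cutoff adds to its equation a source $F_0+\nabla\cdot F_1$, where $F_0,F_1\prec1$ vanish near $x_0$. So, up to a negligible term,
\[
U(T)=e^{TD\Delta}U(0)+\eps^2\int_0^Te^{(T-T')D\Delta}f(x,U)\,dT'.
\]
The same holds for $\dot U$ with source $f'(x,U)\dot U$. From now on we write $V=f'(x,U)$, which is a negligible change. The functions $\wt U$ and $\dot{\wt U}$ satisfy the corresponding formulas for $(\wt D,g)$. Since $U(0)=\wt U(0)$ and $U(0)-a\prec\eps^\gamma$,
\begin{equation}\label{eq:freeze}
U-a\prec\eps^\gamma,\quad\wt U-a\prec\eps^\gamma,\quad\dot U-w\prec\eps^2,\quad\dot{\wt U}-\wt w\prec\eps^2 .
\end{equation}
Taking high powers shows that the indicator of the set where $(x,\wt U)$ is farther than $\rho$ from $(x_0,a)$ is negligible. We may therefore use the bounds on $f-g$, assumed on $Q_r$, as if they held everywhere.

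The operator $e^{TD\Delta}-e^{T\wt D\Delta}$ annihilates constants, and its kernel is bounded by $C\delta_1$ times a heat kernel. Also,
\[
f(x,U)-g(x,\wt U)=B(x)\wt U+(f^{\nl}-g^{\nl})(x,\wt U)+O(|U-\wt U|).
\]
Subtracting the two Duhamel formulas, we see that $U-\wt U\prec\theta$ implies
\[
U-\wt U-\eps^2TB_0a\prec\eps^\gamma\delta+\eps^2\theta .
\]
Starting from $\theta=1$, at most $N$ iterations give $U-\wt U\prec\delta$. Consequently
\begin{equation}\label{eq:dU}
U-\wt U\simeq\eps^2TB_0a,\qquad V-\wt V-B_0\prec\delta_1+\eps\delta_2 .
\end{equation}
The same iteration, applied with $V\dot U-\wt V\dot{\wt U}=(V-\wt V)\dot U+\wt V(\dot U-\dot{\wt U})$, gives
\begin{equation}\label{eq:ddU}
\dot U-\dot{\wt U}\simeq w-\wt w+\eps^2w_1,\qquad w_1=\int_0^Te^{(T-T')D\Delta}B_0w\,dT' .
\end{equation}
From here on, derivatives of $f$, $g$ and $\Gamma$ without a base point are taken at $(x_0,a)$. By \eqref{eq:freeze} and \eqref{eq:dU},
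\begin{equation}\label{eq:df}
f''(x,U)-g''(x,\wt U)\simeq f''-g''+\eps^2Tf'''B_0a .
\end{equation}
Both sides of \eqref{eq:ddU} and of \eqref{eq:df} are $\prec\delta$.

{\bf Step 3: duality.} Apply \eqref{eq:dual} to $z=\zeta v$ at $t=\eps$. This is allowed because $v$ solves a heat equation with smooth initial data and bounded source. By \eqref{eq:veq},
\[
\eps^{-d-2}J'(u)W_j=\iint\pi\cdot\big[(V-\wt V)v+\eps^{-2}(D-\wt D)\Delta v\big]+\text{remainder}.
\]
The remainder consists of the term in $v_N$, the term at $T=1/\eps$, and terms supported where $\zeta$ is not locally one. By Lemma~\ref{lem:probe}, its $h_l$-derivative is $\prec\eps^{2N}\le\eps^\gamma\delta$. Thus $\eps^{-d-2}\partial_{h_l}[J'W_j]\simeq I_1+I_2+I_3$, where
\begin{align*}
I_1&=\iint\pi\cdot\big[f''(x,U)(\dot U,v)-g''(x,\wt U)(\dot{\wt U},v)\big],\\
I_2&=\iint\dot\pi\cdot\big[(V-\wt V)v+\eps^{-2}(D-\wt D)\Delta v\big],\\
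I_3&=\iint\pi\cdot\big[(V-\wt V)\dot v+\eps^{-2}(D-\wt D)\Delta\dot v\big].
\end{align*}

{\bf Step 4: evaluation.} The functions $v-v_0$ and $\dot v$, and their gradients, are $O(\eps^2)$ in $\mathcal E_{\alpha_N}$. In a term that carries the factor $\eps^2B_0$ we may replace $(\wt D,g'')$ by $(D,f'')$, at a cost $O(\eps^2\delta_1)$. Integrals of decaying functions extend to $T=\infty$ at negligible cost, and are then computed by Plancherel's theorem.

For $I_1$, write the bracket as
\[
[f''(x,U)-g''(x,\wt U)](\dot{\wt U},v)+f''(x,U)(\dot U-\dot{\wt U},v).
\]
Each term has a factor $\prec\delta$, so the other factors may be frozen by \eqref{eq:pi} and \eqref{eq:freeze}. Using \eqref{eq:ddU} and \eqref{eq:df},
\begin{align*}
I_1&\simeq p_0\cdot\iint\big[f''(w,v_0)-g''(\wt w,v_0)+\eps^2Tf'''(B_0a,\wt w,v_0)+\eps^2f''(w_1,v_0)\big]\\
&\simeq c_1p_0\cdot\Big[\frac{D_j+D_l}{\wt D_j+D_l}\Gamma_{jl}-\wt\Gamma_{jl}\Big]
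+\frac{c_2\eps^2}{D_j+D_l}\,p_0\cdot\sum_i\big[(B_0a)_i\partial_i\Gamma_{jl}+(B_0)_{il}\Gamma_{ji}\big].
\end{align*}

In $I_2$, the term with $\Delta(v-v_0)$ is $O(\eps\delta_1)$ after one integration by parts. By \eqref{eq:pi} and \eqref{eq:dU},
\[
I_2\simeq\eps^{-2}\iint\dot\pi\cdot F,\qquad F=\eps^2B_0v_0+(D-\wt D)\Delta v_0 .
\]
Let $z=\int_0^Te^{(T-T')D\Delta}F\,dT'$. It does not depend on $u$ and vanishes at $T=0$. Its Fourier support lies in the annulus, so $z$ and its derivatives are $O(\delta)$ in some $\mathcal E_\alpha$. Apply \eqref{eq:dual} to $\zeta z$ and differentiate in the direction $h_l$. Up to a negligible term,
\[
\iint\dot\pi\cdot F=\eps^2\iint\big[\pi\cdot f''(x,U)(\dot U,z)+\dot\pi\cdot Vz\big].
\]
It follows that
\[
I_2\simeq p_0\cdot\iint f''(w,z)\simeq-c_1\frac{D_j-\wt D_j}{\wt D_j+D_l}\,p_0\cdot\Gamma_{jl}+\frac{c_2\eps^2}{D_j+D_l}\,p_0\cdot\sum_i(B_0)_{ij}\Gamma_{il}.
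\]

In $I_3$, the term with $\Delta\dot v$ is also $O(\eps\delta_1)$ after integration by parts. Hence $I_3\simeq\eps^2p_0\cdot B_0\iint\dot v_1$. Multiply the equation $(\partial_T-\wt D\Delta)\dot v_1=g''(x,\wt U)(\dot{\wt U},v_0)$ by $T$ and integrate. This gives $\iint\dot v_1+\iint Tg''(\wt w,v_0)\prec\eps^\gamma$, and so
\[
I_3\simeq-\frac{c_2\eps^2}{D_j+D_l}\,p_0\cdot B_0\Gamma_{jl}.
\]
The three expressions add up to $p_0\cdot G_{jl}(x_0,a)$.
\end{proof}

\section{Convergence Results}

By (F1), $\sum_{\lambda_i\le\lambda}|\phi_i(x)|^2\le C(1+\lambda)^{d/2}$. In particular $\|\phi_i\|_\infty\le C(1+\lambda_i)^{d/4}$ and $1+\lambda_i\ge ci^{2/d}$. For $Z\in C_c^\infty$, integration by parts gives
\begin{equation}\label{eq:coef}
|(Z,\phi_i)|\le C_k(1+\lambda_i)^{-k}\|Z\|_{C^{2k}} .
\end{equation}
Let $\mathcal X$ be the closed span of the $\phi_i$ in $L^\infty$. It is separable, consists of continuous functions, and contains $C_c^\infty$ by \eqref{eq:coef}.

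\begin{lemma}[regularity of the data]\label{lem:gauss}
The law of $u_0$ has support $\mathcal X$. All moments of $\|u_0\|_*$ are finite, and $(\E\|u_0-\Pi_Pu_0\|_\infty^k)^{1/k}\le C_kP^{-\gamma/(2d)}$ for every $k$.
\end{lemma}

\begin{proof}
Let $\theta=3\gamma/4$ and $k>2d/\gamma$. By (F1) and the interior gradient estimate for the heat equation,
\[
\|e^{t\Delta}z\|_\infty+\|\zeta e^{t\Delta}z\|_{C^\gamma}\le C(1+t^{-(\gamma+d/k)/2})\|z\|_{L^k}.
\]
Integrating against $t^{\theta-1}e^{-t}$ gives $\|z\|_\infty+\|\zeta z\|_{C^\gamma}\le C\|(1-\Delta)^\theta z\|_{L^k}$. At each $x$, the Gaussian vector $(1-\Delta)^\theta(u_0-\Pi_Pu_0)(x)$ has variance at most
\[
C\sum_{i>P}(1+\lambda_i)^{2\theta-s}|\phi_i(x)|^2\le C(1+\lambda_{P+1})^{-\gamma/2}\le C(1+P)^{-\gamma/d},
\]
by dyadic summation and $s-d/2\ge2\gamma$. Integrating its $k$th moment over $\Omega$ proves the moment bounds, with $P=0$ giving those of $\|u_0\|_*$. The series \eqref{eq:gauss} thus converges in $\mathcal X$, and its terms are independent and nondegenerate. So the support is $\mathcal X$.
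\end{proof}

\begin{lemma}[sampling error]\label{lem:ibp}
Define
\[
\mathcal A_{\nu i}=\E\big[\varphi_\nu\,J'(u_0)\vartheta_\eps(\cdot-x_0)e_i\big],\qquad
(\mathcal R_{jl})_\nu=\eps^{-d-2}\,\E\big[\varphi_\nu\,\partial_{h_l}(J'W_j)\big].
\]
For small $\eps$ and a fixed trial law with bound $\Lambda$,
\[
\E|\wh{\mathcal A}-\mathcal A|^2+\E|\wh{\mathcal R}_{jl}-\mathcal R_{jl}|^2\le C\eps^{-2q}/M .
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:coef} with $k=\lceil s+d\rceil$. The $i$th term of \eqref{eq:div} is then at most $C(1+\lambda_i)^{-d}(1+\|u\|_\infty)$ times the $C^{2k}$ norms of $Z$ and its derivative, so the series converges absolutely. Integrating by parts in $\xi_i$ and summing over $i$ gives $\E[F'Z]=\E[F\,\partial^*Z]$, whenever $F$ and $Z$ are $C^1$ and grow polynomially together with their derivatives. One application gives $\E[y\omega_i^\nu]=\mathcal A_{\nu i}$, and two give $\E[y\omega^\nu_{jl}]=(\mathcal R_{jl})_\nu$.

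The function $\varphi_\nu$ and its first three derivatives are $O(2^{-\nu}\eps^{-m-3})$. By Lemma~\ref{lem:probe}, each of $h_l$ and $W_j$ contributes a factor $\eps^{-2k}$. So every weight in \eqref{eq:weights} satisfies
\[
|\omega(u)|+\|\omega'(u)\|\le C2^{-\nu}\eps^{-q}(1+\|u\|_\infty)^2 .
\]
By Lemma~\ref{lem:gauss} and the choice of $P$, replacing $u_0$ by $\Pi_Pu_0$ changes $\E[y\omega]$ by $O(2^{-\nu}\eps^{-q}M^{-1/2})$. Since $\E y^4<\infty$, the standard deviation of a batch average has the same bound. Summing the squares over $\nu$ finishes the proof.
\end{proof}

\begin{lemma}[local least squares]\label{lem:ls}
Assume (H1) and the hypotheses of Theorem~\ref{thm:layer} on the trial law, and let $(x_0,a_0)\in Q_{r-2\rho}$. Suppose that $\wh{\mathcal A}$ and $\wh{\mathcal R}_{jl}$ are within $\Xi$ of $\mathcal A$ and $\mathcal R_{jl}$. If $\eps$, $\Xi$ and $1/M$ are sufficiently small, then
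\[
|\wh G_{jl}-G_{jl}|(x_0,a_0)\le C(\eps^\gamma\delta+\Xi).
\]
\end{lemma}

\begin{proof}
The covariance matrix $C_x$ of $u_0(x)$ is continuous in $x$, and it is positive definite by Lemma~\ref{lem:gauss}. Conditionally on $u_0(x)=a$, the field $u_0$ has the law of
\[
u^{x,a}=u_0+\E[u_0\,u_0(x)^T]\,C_x^{-1}(a-u_0(x)).
\]
The moments of $\|u^{x,a}\|_*$ and the density $n_x(a)$ of $u_0(x)$ are bounded on $Q_{r_0}$. Hence $\E[|\varphi_\nu|\,\|u_0\|_*^k]\le C_k2^{-\nu}$.

Near $a_0$, the function $G_{jl}(x_0,\cdot)$ and its gradient are $O(\delta)$. Also $p_u$ is Lipschitz near $x_0$. Let $\mathcal A^\eps$ be the matrix with rows $\E[\varphi_\nu p_{u_0}(x_0)^T]$. Theorem~\ref{thm:layer} then gives
\[
\mathcal A=\mathcal A^\eps+O(\eps),\qquad\mathcal R_{jl}=\mathcal A^\eps G_{jl}(x_0,a_0)+O(\eps^\gamma\delta).
\]
Thus $|\wh{\mathcal A}G_{jl}-\wh{\mathcal R}_{jl}|\le C(\eps^\gamma\delta+\Xi)$. It remains to bound the least singular value of $\mathcal A^\eps$ from below.

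The $\nu$th row of $\mathcal A^\eps$ is the mollification in $a$ of the continuous function
\[
\mathcal A^0_\nu(x,a)=n_x(a)\,\E\big[\psi_\nu(u^{x,a})\,p_{u^{x,a}}(x)^T\big].
\]
Suppose that $\mathcal A_\nu^0(x,a)z=0$ for all $\nu$. Consider the signed measure on $\mathcal X$ with density $p_u(x)\cdot z$ against the law of $u^{x,a}$. All its marginals in finitely many coordinates $\beta_i$ have zero Fourier transform, so it is zero. By continuity, $p_u(x)\cdot z=0$ on the support of that law, which is $\{u\in\mathcal X:u(x)=a\}$. This set is dense in $L^d$. By \eqref{eq:pweak}, $p_u(x)\cdot z=0$ for every $u\in L^\infty$, and (H1) gives $z=0$.

By compactness, a fixed finite set of rows of $\mathcal A^0$ has least singular value bounded below on $Q_{r_0}$. These rows are included when $M$ is large, and the bound persists for $\mathcal A^\eps$ and $\wh{\mathcal A}$ when $\eps$ and $\Xi$ are small.
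\end{proof}

\begin{proof}[proof of Theorem~\ref{thm:main}]
Put
\[
\Xi=\eps_1^{-q}b^{-(d+m)}M^{-1/2},\qquad E_k=b^k+M^{-1/2+\kappa/2}.
\]
By \eqref{eq:par},
\begin{equation}\label{eq:order}
\eps_1^N\le\eps_2^N\le b^N\le M^{-1/2}\le\Xi\le\eps_1^\gamma E_k .
\end{equation}
Each trial law depends only on earlier batches. Conditionally on a trial law with a bound independent of $M$, apply Lemma~\ref{lem:ibp} and Chebyshev's inequality at the $O(b^{-(d+m)})$ grid points. All sampling errors in the next batch are at most $\Xi/2$, except with probability $O(b^{d+m})$. We allow a further $\Xi/2$ for numerical error.

We show by induction that, outside these exceptional events, after $k$ rounds
\begin{equation}\label{eq:ind}
|\wt D-D|+\|g^{\nl}-f^{\nl}\|_{C^4(Q_r)}+\|B\|_{C^4(K_r)}\le C_kE_k,
\end{equation}
and that every trial law has a bound independent of $M$. This is clear for $k=0$. Assume it for $k$.

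{\bf The function $\Gamma$.} Apply Lemma~\ref{lem:ls} with $\eps=\eps_1$ and $\delta_1=\delta_2=C_kE_k$. By \eqref{eq:G} and \eqref{eq:order}, the grid values in line~\ref{st:a} differ from $\Gamma$ by $O(\eps_1^\gamma E_k)$. By \eqref{eq:interp},
\[
\|\wh\Gamma-\Gamma\|_{C^4(Q_{r-3\rho})}\le CE',\qquad E':=b^{-4}\eps_1^\gamma E_k=b^5\eps_2^2E_k .
\]

{\bf The diffusivities.} With $\Gamma$ in place of $\wh\Gamma$, the true $D$ solves the system in line~\ref{st:b}. Let $z\in\R^m$, $z_1=0$, solve the associated homogeneous system on $Q$. If $\partial_i\partial_j\partial_lf\ne0$ at some point of $Q$, the equations at that point show that
\[
\frac{z_j+z_l}{D_j+D_l}=\frac{z_i+z_l}{D_i+D_l}=\frac{z_i+z_j}{D_i+D_j}.
\]
It follows that $z_i/D_i=z_j/D_j=z_l/D_l$, also when indices coincide. By (H3), $z=0$. This argument uses finitely many points, and the derivative in question stays away from zero on a cube around each. Each cube contains a fixed proportion of the grid. The system is therefore uniformly injective in the mean-square norm over the grid, and remains so with $\wh\Gamma$, since $E'\to0$. Hence $|\wt D-D|\le CE'$.

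{\bf The nonlinear part.} By Taylor's formula, line~\ref{st:c} applied to $(D,\Gamma)$ returns $f^{\nl}$. So the new $g^{\nl}$ has $C^4$ error $O(E')$ on $Q_{r-3\rho}$. After the cutoff, $(\wt D,g)$ is a trial law with a bound independent of $M$, and its linear part is unchanged on the new $K_r$.

{\bf The linear part.} Apply Lemma~\ref{lem:ls} with $\eps=\eps_2$, $\delta_1=CE'$ and $\delta_2=C_kE_k$. Since $\Xi\le E'$,
\[
\frac{\wt D_j+\wt D_l}{c_2\eps_2^2}\,\wh G_{jl}-(\mathcal L_{B(x_0)}\wh\Gamma)_{jl}=O(\eps_2^{-2}E'+\eps_2^\gamma E_k)=O(b^5E_k).
\]
By (H2) and compactness, the quadratic form $H\mapsto\int_{[-R,R]^m}|\mathcal L_H\Gamma(x,a)|^2da$ is positive definite, uniformly for $x\in K_{r_0}$. For large $M$ the same is true of its Riemann sums with $\wh\Gamma$ in place of $\Gamma$. Thus $|\wh B(x_0)-B(x_0)|\le Cb^5E_k$ in line~\ref{st:d}. By \eqref{eq:interp}, line~\ref{st:e} produces a linear part with $C^4$ error $O(bE_k)$, and the cutoff again gives a trial law with a bound independent of $M$.

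Since $E'\le bE_k\le E_{k+1}$, this proves \eqref{eq:ind} for $k+1$. After $N$ rounds, $r=0$ and $E_N\le2M^{-1/2+\kappa/2}$. As $N$ does not depend on $M$, the error bound follows for large $M$.

{\bf Cost.} There are polynomially many least-squares problems, each of polynomial size. It suffices to evaluate the weights and the trial law to accuracy $M^{-3}$. Except with probability $O(1/M)$, all samples have $|y|+\|\Pi_Pu_0\|_\infty\le M$.

The $i$th term of \eqref{eq:div} is $O(i^{-2})$ times a power of $M$, so polynomially many terms suffice. Derivatives with respect to $u$ can be replaced by difference quotients, because the next derivatives are polynomially bounded. Picard iteration for $\wt U$ on $t\le\eps$ contracts by a factor $C\eps$, so a number of iterates independent of $M$ is enough.

What remains is a fixed number of nested integrals. Their kernels decay rapidly, and time lags below a negative power of $M$ can be discarded. The integrands are then piecewise Lipschitz with polynomially bounded constants. For the eigenfunctions this follows from interior estimates and Weyl's bound $\lambda_i\le Ci^{2/d}$. The rectangle rule with polynomially many nodes gives the required accuracy.
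\end{proof}

\begin{proof}[proof of Corollary~\ref{cor}]
Write $\wh f=\wh f(x_0,\cdot)$. By the preceding proof, its global Lipschitz constant is bounded independently of $M$. Hence
\[
\|f(u)-\wh f(\wh u)\|_{L^2}\le CM^{-1/2+\kappa}+C\|u-\wh u\|_{L^2}.
\]
The spectral theorem gives $\|e^{tD\Delta}-e^{t\wh D\Delta}\|_{L^2\to L^2}\le C|D-\wh D|$. Duhamel's formula gives $\|(I-\Pi_L)u(t)\|_{L^2}\le\|(I-\Pi_L)u(0)\|_{L^2}+CL^{-2/d}$. Subtract the Duhamel formulas for $\Pi_Lu$ and $\wh u$, and apply Gronwall's inequality.
\end{proof}

\section{Limits of Recovery}

\begin{proof}[proof of Theorem~\ref{thm:limits}]
(a) Replacing $f$ by $f_\theta$ leaves $\Gamma$ unchanged. By Gronwall's inequality it changes $S_tu$ and $V$ by $O(|\theta|(1+\|u\|_\infty))$. The same bound holds for $J(u)$ and, by the proof of Lemma~\ref{lem:p}, for $p_u$. So $\mathcal A^\eps$ changes by $O(|\theta|)$, and all constants in the proof of Theorem~\ref{thm:main} are uniform for small $|\theta|$.

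The Kullback--Leibler divergence between the data for $\theta=0$ and for $\theta=M^{-1/2}$ is at most $\frac M2\E|J_\theta(u_0)-J_0(u_0)|^2\le C$. Every test between them therefore errs with probability at least $e^{-C}/4$ under one of the two \cite[Theorem~2.2]{tsybakov}. Since $\sup_Q|f_\theta-f_0|\ge RM^{-1/2}$, an estimate with error below $RM^{-1/2}/2$ decides the test correctly. This proves the lower bound.

(b) Here $S_\tau=e^{\theta\tau}e^{\tau\Delta}$, and the factor $e^{\theta\tau}$ can be absorbed into $\Psi$.

(c) Suppose that $u_0\in V_L$ almost surely. Let $J$ come from one law, and let $\wt S_t$ be the solution map of any other law, with diffusion matrix $\wt D$. The map $\Theta=\Pi_L\wt S_t|_{V_L}$ has derivative $e^{t\wt D\Delta}+O(t)$, uniformly on $V_L$, and bounded second derivative. For small $t>0$ we have $\|\Theta'-I\|\le1/2$, so $\Theta$ is a diffeomorphism of $V_L$ whose inverse has two bounded derivatives. Then $\wt\Psi=J\circ\Theta^{-1}\circ\Pi_L$ is admissible in \eqref{eq:outcome}, and $\wt\Psi(\wt S_tu_0)=J(u_0)$ on $V_L$.
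\end{proof}

\begin{thebibliography}{99}
\bibitem{rudy} S.~H. Rudy, S.~L. Brunton, J.~L. Proctor, J.~N. Kutz, Data-driven discovery of partial differential equations, Sci. Adv. 3 (2017) e1602614.
\bibitem{messenger} D.~A. Messenger, D.~M. Bortz, Weak SINDy for partial differential equations, J. Comput. Phys. 443 (2021) 110525.
\bibitem{leno} J.~Wang, W.~Hao, Laplacian eigenfunction-based neural operator for learning nonlinear reaction--diffusion dynamics, arXiv:2502.05571 (2025).
\bibitem{furuya} T.~Furuya, R.~Ozawa, J.-N. Wang, Approximation theory of Laplacian-based neural operators for reaction-diffusion system, arXiv:2605.12025 (2026).
\bibitem{csw} N.~Chandramoorthy, D.~Sanz-Alonso, N.~Waniorek, From spectral methods to sample complexity bounds for Fourier neural operators, arXiv:2607.00320 (2026).
\bibitem{isakov} V.~Isakov, On uniqueness in inverse problems for semilinear parabolic equations, Arch. Ration. Mech. Anal. 124 (1993) 1--12.
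\bibitem{kian} Y.~Kian, G.~Uhlmann, Recovery of nonlinear terms for reaction diffusion equations from boundary measurements, arXiv:2011.06039 (2020).
\bibitem{kr} B.~Kaltenbacher, W.~Rundell, On the identification of a nonlinear term in a reaction--diffusion equation, Inverse Problems 35 (2019) 115007.
\bibitem{caro} P.~Caro, A.~Ruiz, An inverse problem for data-driven prediction in quantum mechanics, arXiv:2302.10553 (2023).
\bibitem{boulle} N.~Boull\'e, D.~Halikias, S.~E. Otto, A.~Townsend, A zero-one law for one-shot system identification, arXiv:2607.15832 (2026).
\bibitem{ht} F.~Hildebrandt, M.~Trabs, Nonparametric calibration for stochastic reaction-diffusion equations based on discrete observations, arXiv:2102.13415 (2021).
\bibitem{nw} R.~Nickl, S.~Wang, On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms, J. Eur. Math. Soc. 26 (2024) 1031--1112.
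\bibitem{cn} A.~Castre, R.~Nickl, On gradient stability in nonlinear PDE models and inference in interacting particle systems, arXiv:2601.10326 (2026).
\bibitem{klu} Y.~Kurylev, M.~Lassas, G.~Uhlmann, Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations, Invent. Math. 212 (2018) 781--857.
\bibitem{aless} G.~Alessandrini, Stable determination of conductivity by boundary measurements, Appl. Anal. 27 (1988) 153--172.
\bibitem{li} K.-C. Li, On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma, J. Amer. Statist. Assoc. 87 (1992) 1025--1039.
\bibitem{jsa} M.~Janzamin, H.~Sedghi, A.~Anandkumar, Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods, arXiv:1506.08473 (2015).
\bibitem{zelik} S.~Zelik, Inertial manifolds and finite-dimensional reduction for dissipative PDEs, Proc. Roy. Soc. Edinburgh Sect. A 144 (2014) 1245--1327.
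\bibitem{davies} E.~B. Davies, Heat Kernels and Spectral Theory, Cambridge University Press, 1989.
\bibitem{lsu} O.~A. Ladyzhenskaya, V.~A. Solonnikov, N.~N. Ural'tseva, Linear and Quasilinear Equations of Parabolic Type, American Mathematical Society, 1968.
\bibitem{tsybakov} A.~B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
\end{thebibliography}

\end{document}
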